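\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of the compression limit of a low-rank random tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove Vu's formula for the almost-lossless compression threshold of a random
low-rank tensor using only subtraction of slices and the weak law of large
numbers.
\end{abstract}

\section{Introduction}
A tensor with a canonical polyadic decomposition into a few components can be
stored through its factor matrices, which are much smaller than the tensor
itself \cite{kolda}. Different factors may produce the same tensor, so it is
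natural to ask whether the tensor can be stored more cheaply than its factors.
Vu \cite{vu} showed that, for factors with independent entries from finite
alphabets, there is no saving to first order: the minimum compression threshold
is the sum of the entropies of the column distributions.

The difficulty lies in the converse. The proof in \cite{vu}, which is the only
earlier one we know of, shows that random factor matrices have full rank with
high probability, and then bounds the number of full rank factorizations of a
tensor. For order at least three this bound uses rank inequalities for
Khatri--Rao products and the multiway form of Kruskal's uniqueness theorem
\cite{kruskal,sidiropoulos}. Matrices and rank-one tensors each get a separate
argument.

We observe that there is no need to control most factorizations. Since the error
probability of a scheme tends to zero, it is enough to find a set of factors
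that has a \emph{fixed positive probability}, however small, and on which the
tensor determines the factors. We get such a set by prescribing the first few
rows of each factor matrix. The rows are chosen so that subtracting two slices
of the tensor cancels all components but one, and the factors can then be read
off. The converse reduces to one union bound. The proof uses no notion of rank
and no uniqueness theorem, and it is the same for every order and every number
of components.

The ingredients have precedents. The prescribed rows act as pilot symbols, like
the identity header used in random network coding \cite[Section III]{silva}.
Solving linearly for one factor when enough of the others is known is a standard
step in tensor decomposition and completion; see for instance
\cite{leurgans,haselby}. Counting typical sequences goes back to Shannon
\cite{shannon}, and our achievability argument is the usual one, as in
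\cite{vu}. In a related model for matrices, Montanari and Weiner
\cite[Lemma 5.1]{montanari} bound the entropy from below in terms of how well
latent row and column variables can be estimated. What we add is the observation
that pilot rows which occur by chance already give the whole converse.

Section \ref{sec:prelim} fixes the model. Section \ref{sec:examples} illustrates
the idea on two small cases and is not needed for the proof, which is given in
full in Section \ref{sec:main}.

\section{Preliminaries}\label{sec:prelim}
We write $[1:n]=\{1,\dots,n\}$ and use natural logarithms. The entropy of a
distribution $Q$ on a finite set is $H(Q)=-\sum_a Q(a)\log Q(a)$, with
$0\log 0=0$.

Fix positive integers $N$, the order, and $R$, the number of components, such
that $N\geq 2$ or $R=1$. This covers both the rank-one theorem of
\cite[Section 3]{vu} and the main theorem of \cite[Section 5]{vu}. Fix finite
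alphabets $\mathcal{X}_1,\dots,\mathcal{X}_N\subset\mathbb{R}$, and let
$\Omega_n=\mathcal{X}_1^{n\times R}\times\dots\times\mathcal{X}_N^{n\times R}$
be the set of tuples of factor matrices. For $\mathbf{x}\in\Omega_n$ we denote
by $x_i(j,r)$ the entry in row $j$ and column $r$ of the $i$-th matrix. The
tuple $\mathbf{x}$ generates the real $n\times\dots\times n$ tensor
$[\mathbf{x}]$ with entries
\begin{equation}\label{eq:cp}
[\mathbf{x}]_{j_1,\dots,j_N}=\sum_{s=1}^R\prod_{k=1}^N x_k(j_k,s).
\end{equation}
Let $\mathcal{T}_n=\{[\mathbf{x}]\mid\mathbf{x}\in\Omega_n\}$.

For each $i\in[1:N]$ and $r\in[1:R]$ fix a distribution $P_{\mathcal{X}_i,r}$ on
$\mathcal{X}_i$ with
\begin{equation}\label{eq:nondeg}
\max_{a\in\mathcal{X}_i}P_{\mathcal{X}_i,r}(a)<1.
\end{equation}
As in \cite{vu}, the source is $\mathbf{T}=[\mathbf{X}]$, where the random tuple
$\mathbf{X}\in\Omega_n$ has the distribution
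\begin{equation}\label{eq:law}
P(\mathbf{x})=\prod_{j=1}^n\prod_{i=1}^N\prod_{r=1}^R
P_{\mathcal{X}_i,r}\big(x_i(j,r)\big).
\end{equation}

\begin{definition}[\cite{vu}]
A \emph{scheme} is a finite set $\mathcal{M}_n$ together with maps
$\phi_n\colon\mathcal{T}_n\to\mathcal{M}_n$ and
$\psi_n\colon\mathcal{M}_n\to\mathcal{T}_n$. Its error probability is
$\epsilon_n=\Pr\{\psi_n(\phi_n(\mathbf{T}))\neq\mathbf{T}\}$. The
\emph{minimum almost-lossless compression threshold} $C_t^\star$ is the infimum
of $\limsup_{n\to\infty}\frac1n\log|\mathcal{M}_n|$ over all sequences of
schemes with $\epsilon_n\to0$.
\end{definition}

\section{Examples with one and two components}\label{sec:examples}
In both examples the entries of the factors are uniform on $\{-1,1\}$.

\medskip
\textit{Example 1}: Let $R=1$. Changing the signs of two factors does not change
$\mathbf{T}$. Suppose, however, that every factor begins with $1$, which happens
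with probability $2^{-N}$. Then $T_{j,1,\dots,1}$ is the $j$-th entry of the
first factor, and the other factors are read off in the same way.

\medskip
\textit{Example 2}: Let $N=R=2$, so that
$\mathbf{T}=\mathbf{X}_1\mathbf{X}_2^{\top}$. Now a tensor can have
exponentially many factorizations \cite[Section 4]{vu}. Suppose, however, that
both factors begin with the three rows
\[
\begin{pmatrix} 1&-1\\ -1&1\\ -1&-1\end{pmatrix}.
\]
Subtracting the third row from the first two gives $(2,0)$ and $(0,2)$. Hence,
for $r=1,2$, column $r$ of $\mathbf{T}$ minus column $3$ of $\mathbf{T}$ is
twice column $r$ of $\mathbf{X}_1$. The rows of $\mathbf{T}$ give $\mathbf{X}_2$
in the same way. This event has probability $2^{-12}$ for every $n\geq3$, so a
scheme with vanishing error probability must succeed on almost all of it.

\section{Compression with any number of components}\label{sec:main}
The construction in Example 2 needs only two possible values in each column.

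\begin{lemma}\label{lem:pilot}
There is a constant $p>0$ such that for every $n\geq R+1$ there is a set
$\mathcal{E}_n\subseteq\Omega_n$ with $P(\mathcal{E}_n)=p$ on which the map
$\mathbf{x}\mapsto[\mathbf{x}]$ is injective.
\end{lemma}

\begin{proof}
By \eqref{eq:nondeg}, each $P_{\mathcal{X}_i,r}$ gives positive probability to
two distinct values $u_{ir}$ and $v_{ir}$. Let $\mathcal{E}_n$ consist of the
tuples whose first $R+1$ rows are given by
\[
x_i(j,r)=\begin{cases}v_{ir}&\text{if } j=r,\\ u_{ir}&\text{if } j\neq r,\end{cases}
\qquad i\in[1:N],\ j\in[1:R+1],\ r\in[1:R].
\]
Its probability
$p=\prod_{i,r}P_{\mathcal{X}_i,r}(v_{ir})\,P_{\mathcal{X}_i,r}(u_{ir})^R$
is positive and does not depend on $n$.

Let $\mathbf{x}\in\mathcal{E}_n$, and fix $i$ and $r$. In each mode $k\neq i$ in
turn, replace the tensor by its slice $j_k=r$ minus its slice $j_k=R+1$. By
\eqref{eq:cp}, this turns $[\mathbf{x}]$ into the vector whose $j$-th entry is
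\begin{equation}\label{eq:difference}
\sum_{s=1}^R x_i(j,s)\prod_{k\neq i}\big(x_k(r,s)-x_k(R+1,s)\big)
= x_i(j,r)\prod_{k\neq i}(v_{kr}-u_{kr}).
\end{equation}
Indeed, if there is a term with $s\neq r$, then $N\geq2$, and that term contains
a factor $u_{ks}-u_{ks}=0$. The product on the right of \eqref{eq:difference} is
nonzero and does not depend on $\mathbf{x}$. Hence, on $\mathcal{E}_n$, the
tensor $[\mathbf{x}]$ determines every entry $x_i(j,r)$.
\end{proof}

\begin{theorem}[Vu \cite{vu}]\label{thm:main}
In the model of Section \ref{sec:prelim},
\[
C_t^\star=\sum_{i=1}^N\sum_{r=1}^R H(P_{\mathcal{X}_i,r}).
\]
\end{theorem}

\begin{proof}
Call the right-hand side $h$. Fix $\gamma>0$ and let
\[
\mathcal{A}_n=\big\{\mathbf{x}\in\Omega_n\mid
e^{-n(h+\gamma)}\leq P(\mathbf{x})\leq e^{-n(h-\gamma)}\big\}.
\]
By \eqref{eq:law}, $-\log P(\mathbf{X})$ is a sum of $n$ independent,
identically distributed random variables of mean $h$. The weak law of large
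numbers gives $P(\mathcal{A}_n^c)\to0$.

For achievability, give each tensor in
$\{[\mathbf{x}]\mid\mathbf{x}\in\mathcal{A}_n\}$ its own index, from which it is
reconstructed, and send all other tensors to any one of these indices. This uses
at most $|\mathcal{A}_n|\leq e^{n(h+\gamma)}$ indices, and
$\epsilon_n\leq P(\mathcal{A}_n^c)\to0$. Thus $C_t^\star\leq h+\gamma$.

For the converse, take any sequence of schemes with $\epsilon_n\to0$. At most
$|\mathcal{M}_n|$ tensors are reconstructed correctly, since they all lie in the
image of $\psi_n$. By Lemma \ref{lem:pilot}, at most $|\mathcal{M}_n|$ tuples in
$\mathcal{E}_n$ generate these tensors. So every tuple in $\mathcal{E}_n$ leads
to an error, or lies outside $\mathcal{A}_n$, or is one of at most
$|\mathcal{M}_n|$ tuples of probability at most $e^{-n(h-\gamma)}$ each.
Therefore
\begin{equation}\label{eq:union}
p\leq\epsilon_n+P(\mathcal{A}_n^c)+|\mathcal{M}_n|\,e^{-n(h-\gamma)}.
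\end{equation}
The first two terms on the right tend to zero, so
$|\mathcal{M}_n|\geq\frac p2\,e^{n(h-\gamma)}$ for all large $n$. Thus
$C_t^\star\geq h-\gamma$. Letting $\gamma\to0$ completes the proof.
\end{proof}

The two remarks below recover what the arguments of \cite{vu} give beyond the
statement of the theorem.

\begin{remark}[Strong converse]
The estimates in \cite{vu} also imply that $\epsilon_n\to1$ whenever
$\limsup_n\frac1n\log|\mathcal{M}_n|<h$. To obtain this here, fix $K\geq 1$ and,
for $n\geq K(R+1)$, place the prescribed rows in any one of $K$ disjoint blocks
of $R+1$ rows. This gives $K$ independent events of probability $p$, and
$\mathbf{x}\mapsto[\mathbf{x}]$ is injective on each. Applying the argument for
\eqref{eq:union} to their union gives
\[
1-(1-p)^K\leq\epsilon_n+P(\mathcal{A}_n^c)+K|\mathcal{M}_n|\,e^{-n(h-\gamma)}.
\]
For small enough $\gamma$ the last two terms tend to zero. Hence
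$\liminf_n\epsilon_n\geq1-(1-p)^K$ for every $K$, and so $\epsilon_n\to1$.
\end{remark}

\begin{remark}[Supersymmetric tensors]
Suppose that all $N\geq2$ factors equal a single random matrix with independent
entries, those in column $r$ having a finitely supported distribution $P_r$ that
is not a point mass. Choose $u_{ir}$ and $v_{ir}$ in Lemma \ref{lem:pilot} to be
the same values $u_r$ and $v_r$ in every mode. Then
$p=\prod_rP_r(v_r)P_r(u_r)^R>0$, and \eqref{eq:difference} is unchanged. The
proof of Theorem \ref{thm:main}, with $h=\sum_rH(P_r)$, gives
$C_t^\star=\sum_rH(P_r)$. The case $N=3$, $R=2$ with alphabet $\{-1,1\}$ is
Example 1 of \cite{vu}.
\end{remark}

\end{document}
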